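\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Consensus based optimization with heavy-tailed jumps:\\
optimal mean-field rate and a sharp tail threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the jump-diffusion consensus based optimization (CBO) method of Kalise, Sharma and Tretyakov with jumps generated by a L\'evy process, which may have infinite activity and infinite mean. Our hypothesis trades moments of the jumps against regularity of the initial law. It admits stable jumps of every index when the initial marginals have bounded densities. We prove that the mean-field equation is well posed and that the system of $N$ particles converges to it at the rate $N^{-1/2}$. The mean-square error is of exact order $1/N$ when the jumps have a second moment and the initial law has a moment of some positive order. We also identify a sharp threshold. In a family of models with jump tail index $a$ and initial distribution function of H\"older exponent $k$, the optimal rate holds if $a+k>1$, while no deterministic mean-field limit exists if $a+k<1$.
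\end{abstract}

\section{Introduction}

Population-based methods are widely used for global optimization when the objective function can be evaluated but little else is known about it. Many of them let their agents make occasional long jumps in order to leave local minima, and the jumps are often drawn from a heavy-tailed law such as the Cauchy distribution. Such noise is easy to simulate, but it lacks the moments on which most convergence proofs rely.

Consensus based optimization (CBO) \cite{PTTM,CCTT,CJLZ} addresses the problem
\[
\min_{x\in\R^d}f(x)
\]
with $N$ particles which are attracted to a weighted average of their positions, called the consensus point. Its convergence to a minimizer is usually analysed for the mean-field equation, so one needs to know whether, and how fast, the particle system approaches that equation. Kalise, Sharma and Tretyakov \cite{KST} added compound Poisson jumps to CBO. Their main theorem gives mean-square convergence to the mean-field limit for quadratically growing $f$, when the jumps and the initial law have fourth moments. The error bound in their proof is a negative power of $\ln\ln N$. They also proposed stable jumps, but did not analyse them.

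This paper strengthens that theorem in three ways.
\begin{itemize}
\item[(i)] We prove well-posedness of the mean-field equation and convergence to it at the rate $N^{-1/2}$ for L\'evy jumps which need not have a mean (Theorems~\ref{thm:mf} and~\ref{thm:main}). With a first moment of the jumps, the initial law is arbitrary. If the initial marginals have bounded densities, stable jumps of every index in $(0,2)$ are allowed. Despite the heavy tails, the consensus point obeys a Gaussian deviation bound.

\item[(ii)] If the initial law has a moment of some positive order, the particles converge in $L^p$ at the rate $N^{-1/2}$ as soon as the jumps have a $p$-th moment. Apart from degenerate cases, this condition on the jumps is necessary, and the mean-square error is bounded above and below by multiples of $1/N$ (Theorem~\ref{thm:ms}).

\item[(iii)] The order of the moment in our hypothesis is sharp. Below it, the mean-field limit can fail even for $f(x)=1+x^2$ and a compactly supported initial density (Theorem~\ref{thm:sharp}).
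\end{itemize}

For CBO with Wiener noise only, a qualitative mean-field limit was obtained in \cite{HQ}, and a rate on an event of large probability in \cite{FKR}. The closest quantitative result is due to Gerber, Hoffmann and Vaes \cite{GHV}. They prove the rate $N^{-1/2}$ in $L^p$, and for $p=2$ their estimate requires six moments of the initial law. The same requirement appears in the extension to the Euler scheme in \cite{BRV}. For growing objectives and component-wise noise, (ii) therefore improves on \cite{GHV} even without jumps. On the other hand, \cite{GHV} also covers bounded objectives and isotropic noise, and \cite{GHKV} gives estimates uniform in time for bounded objectives and small noise. We do not address those settings. A CBO method with stable jumps is studied in \cite{AAFH}, where the mean-field equation is derived formally and its well-posedness is left aside.

For general L\'evy-driven McKean--Vlasov equations with Lipschitz coefficients, rates under second moments are given in \cite{JMW}. Cavallazzi \cite{Cav} proves well-posedness under a moment of order at least one and rates for a constant noise coefficient. He also notes that uniqueness may fail below order one. Equations without moments, and a critical threshold for law-dependent jumps, are the subject of the recent preprint \cite{EJ}. We have not compared its hypotheses with ours, and we claim no priority for the general observation that such a threshold exists. The threshold found here is specific to CBO and depends on the initial law.

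Section~\ref{sec:models} describes the model and the idea of the proof. Section~\ref{sec:wp} contains the well-posedness results and the key stability estimate. Convergence is proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} treats stable jumps and the threshold.

The time horizon $T>0$ is arbitrary but fixed. The letters $C,c$ denote positive constants which may change from line to line and never depend on $N$. For a function or process $U$ we write $U^*=\sup_{t\le T}|U(t)|$, and $x_l$ is the $l$-th component of $x\in\R^d$.

\section{CBO models with jumps}\label{sec:models}

We recall the model of \cite{KST} in Section~\ref{sec:old} and specify the more general noise in Section~\ref{sec:new}.

\subsection{Review of the jump-diffusion CBO model}\label{sec:old}

Fix $\alpha>0$. For a probability measure $\mu$ on $\R^d$ put
\[
w(x)=e^{-\alpha f(x)},\qquad \m(\mu)=\frac{\int xw(x)\,\mu(dx)}{\int w(x)\,\mu(dx)} .
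\]
We collect the drift and the noises acting on the $i$-th particle in the process
\[
L^i(t)=-(1,\dots,1)^\top\int_0^t\beta(s)\,ds+\sqrt2\int_0^t\sigma(s)\,dW^i(s)+\int_0^t\gamma(s)\,dJ^i(s),
\]
where $W^i$ is a standard $d$-dimensional Wiener process and $J^i$ is a jump process. The particle system is
\begin{equation}\label{eq:ps}
dX^i_N(t)=\diag\big(X^i_N(t^-)-\bar X_N(t^-)\big)\,dL^i(t),\qquad
\bar X_N(t)=\m\Big(\frac1N\sum_{j=1}^N\delta_{X^j_N(t)}\Big),
\end{equation}
and the mean-field equation is
\begin{equation}\label{eq:mf}
dX^i(t)=\diag\big(X^i(t^-)-\bar X(t^-)\big)\,dL^i(t),\qquad \bar X(t)=\m(\law X^i(t)).
\end{equation}
Both start from $X^i_N(0)=X^i(0)=\xi^i$. We omit the index $i$ when only one copy is involved.

In \cite{KST} the $J^i$ are compound Poisson processes with centred jumps, and $f$ has quadratic growth. Assuming fourth moments of $\xi$ and of the jumps, it is shown in \cite[Section 4.2]{KST} that $\E|X^i_N(t)-X^i(t)|^2\to0$ for each $t\le T$.

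\subsection{L\'evy-driven CBO model}\label{sec:new}

From now on $\beta,\sigma,\gamma$ are any bounded Borel functions on $[0,T]$, and $J$ is a L\'evy process in $\R^d$ with L\'evy measure $\nu$ and no Gaussian part. It need not be centred, and its components may be dependent. The triples $(\xi^i,W^i,J^i)$ are i.i.d., the three entries of a triple are independent, and $\xi$ has law $\mu_0$. The augmented filtration generated by the triples is $(\mathcal F_t)$.

Let $\nu_t$ and $\nu_{l,t}$ be the images of $\nu$ under $z\mapsto\gamma(t)z$ and $z\mapsto\gamma(t)z_l$, with any mass at zero removed. These are the jump intensities of $L$ and $L_l$. We will repeatedly use the L\'evy--It\^o decomposition: for any cut-off $r>0$, each of $L$ and $L_l$ is the sum of a drift with bounded density, a Wiener integral, the compensated jumps of size at most $r$, and the finitely many larger jumps.

\subsubsection{Discussion}

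The following heuristic explains our hypothesis. A jump of size $z$ multiplies the distance between $X^i_N$ and $X^i$ by about $|z|$, which suggests that a first moment is needed. However, a particle that lands far away has negligible weight. To land at a bounded distance, it must start within $O(1/|z|)$ of the consensus point in the coordinate concerned. If only a fraction $|z|^{-\kappa}$ of the particles is that close, the average effect of the jump is $|z|^{1-\kappa}$.

The obstacle to a proof is that $\bar X_N$ depends on all initial positions and all noises, so one cannot average over $\xi^i$ while keeping it fixed. In Lemma~\ref{lem:key} we bound the effect of an arbitrary predictable perturbation of the consensus point, path by path, in terms of i.i.d.\ variables and maxima of orthogonal supermartingales. Lemma~\ref{lem:ville} lets us treat these maxima as if they were independent.

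\section{Well-posedness results}\label{sec:wp}

Section~\ref{sec:wp1} deals with the particle system and the tail of its consensus point. Section~\ref{sec:wp2} deals with the mean-field equation.

\subsection{Well-posedness of the particle system}\label{sec:wp1}

The next two assumptions are in force throughout Sections~\ref{sec:wp} and~\ref{sec:conv}.

\begin{assumption}\label{as:f}
There are $K,\zeta>0$ such that, for all $x,y\in\R^d$,
\[
|f(x)-f(y)|\le K(1+|x|+|y|)^K|x-y|,\qquad K^{-1}|x|^\zeta-K\le f(x)\le K(1+|x|^\zeta).
\]
\end{assumption}

\begin{assumption}\label{as:J}
There are $\kappa\in[0,1)$ and $q>1$ such that, for $l=1,\dots,d$,
\[
\sup_{x\in\R}\E|\xi_l-x|^{-q\kappa}<\infty,\qquad
\sup_{t\le T}\int_{|z|>1/2}\frac{|z|}{|1+z|^{\kappa}}\,\nu_{l,t}(dz)<\infty .
\]
\end{assumption}

We use the convention $0^0=1$. Thus $\kappa=0$ means a first moment for the large jumps and no condition on $\mu_0$. The setting of \cite{KST} is included, with $\zeta=2$ and $\kappa=0$. For $\kappa>0$ the second condition asks for a moment of order $1-\kappa$. It also limits the jumps near $z=-1$, which move a coordinate onto the consensus point. Since $|1+z|\le3|z|$ for $|z|>1/2$, we always have
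\begin{equation}\label{eq:mom}
\sup_{t\le T}\int\big(|z|^2\wedge|z|^{1-\kappa}\big)\,\nu_t(dz)<\infty .
\end{equation}

Put $\varphi(x)=(w(x),xw(x))\in\R^{1+d}$. Part (b) below is a version of \cite[Lemma 3.3]{CCTT} in which a quantile replaces the second moment.

\begin{lemma}\label{lem:w}
There are constants $K_\varphi,K_m\ge1$ with the following properties.
\begin{itemize}
\item[(a)] The function $\varphi$ is bounded, and
\[
|\varphi(x)-\varphi(y)|\le K_\varphi\Big(1\wedge\frac{|x-y|}{1+|x|}\Big)
\le K_\varphi\sum_{l=1}^d\Big(1\wedge\frac{|x_l-y_l|}{1+|x_l|}\Big).
\]
\item[(b)] If $\mu(\{|x|\le R\})\ge\pi>0$, then $|\m(\mu)|\le K_m\big(1+R+(\ln(1/\pi))^{1/\zeta}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{as:f}, $\varphi$ is bounded and its local Lipschitz constant at $x$ is at most $C(1+|x|)^{K+1}e^{-\alpha|x|^\zeta/K}\le C/(1+|x|)$. If $|x-y|\le(1+|x|)/2$, integrate this bound along the segment from $x$ to $y$. Otherwise use boundedness. The second inequality is elementary.

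(b) We have $\int w\,d\mu\ge\pi e^{-\alpha K(1+R^\zeta)}$ and $|x|w(x)\le Ce^{-\alpha|x|^\zeta/(2K)}$. Splitting the numerator of $\m(\mu)$ at $|x|=r$ gives
\[
|\m(\mu)|\le r+C\pi^{-1}e^{\alpha K(1+R^\zeta)-\alpha r^\zeta/(2K)} .
\]
Take $r^\zeta=2K^2(1+R^\zeta)+(2K/\alpha)\ln(1/\pi)$.
\end{proof}

We call nonnegative c\`adl\`ag processes $\Sigma_1,\dots,\Sigma_N$ an \emph{orthogonal family} for a filtration $(\mathcal G_t)$ if $\Sigma_i(0)=1$, each $\Sigma_i$ is a local martingale minus a continuous adapted nondecreasing process, and $d[\Sigma_i,\Sigma_j]=0$ for $i\ne j$. The next lemma applies the argument of Ville's maximal inequality \cite{Ville} to a product.

\begin{lemma}\label{lem:ville}
For an orthogonal family and $\mathcal G_0$-measurable $r_i,a_i\ge0$,
\begin{align}
\PP\big(\Sigma_i^*>r_i\text{ for all }i\,\big|\,\mathcal G_0\big)&\le\prod_i(1\vee r_i)^{-1},\label{eq:v1}\\
\E\Big[\prod_i\big(1+a_i\sqrt{\Sigma_i^*}\big)\Big|\,\mathcal G_0\Big]&\le\prod_i(1+2a_i).\label{eq:v2}
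\end{align}
\end{lemma}

\begin{proof}
Stop each $\Sigma_i$ at its own time $\inf\{t:\Sigma_i(t)>r_i\}$. The stopped processes are again an orthogonal family. By integration by parts, their product is a nonnegative local supermartingale, hence a supermartingale, starting from $1$. On the event in \eqref{eq:v1} its value at $T$ is at least $\prod_i(1\vee r_i)$. This proves \eqref{eq:v1}. Apply \eqref{eq:v1} to a subfamily $\mathcal I$ with $r_i=s_i^2$, and integrate over $s_i\in(0,\infty)$. The result is $\E[\prod_{i\in\mathcal I}\sqrt{\Sigma_i^*}\,|\,\mathcal G_0]\le2^{|\mathcal I|}$. Expanding the product gives \eqref{eq:v2}.
\end{proof}

\begin{theorem}\label{thm:ps}
The system \eqref{eq:ps} has a unique strong solution on $[0,T]$. If $\E|\xi|^\theta<\infty$ for some $\theta\in(0,1-\kappa]$, then, with $\rho_N=1+(\ln N)^{1/\zeta}$,
\begin{equation}\label{eq:tail}
\PP(\bar X_N^*>R)\le(C\rho_N/R)^{\theta N},\qquad R>0 .
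\end{equation}
\end{theorem}

\begin{proof}
The coefficients are locally Lipschitz, so there is a unique solution up to an explosion time \cite[Theorem V.38]{Pro}. Put $\langle x\rangle=(\rho_N^2+|x|^2)^{1/2}$ and $V(x)=\langle x\rangle^{1-\kappa}$. Lemma~\ref{lem:w}(b) with $\pi=1/N$ gives a constant $K_1$ such that
\begin{equation}\label{eq:single}
|\bar X_N(t)|+|X^i_N(t)|\le K_1\langle X^i_N(t)\rangle\qquad\text{for every }i .
\end{equation}
A jump $z$ of $L^i$ therefore moves the particle from $x$ to $x+y$ with $|y|\le K_1\langle x\rangle|z|$. We have $|\nabla V|\le V/\langle x\rangle$ and $|\nabla^2V|\le CV/\langle x\rangle^2$. Hence
\[
|V(x+y)-V(x)-\nabla V(x)\cdot y|\le CV(x)|z|^2\qquad\text{if }|z|\le1/(2K_1),
\]
and $|V(x+y)-V(x)|\le|y|^{1-\kappa}\le CV(x)|z|^{1-\kappa}$ for every $z$. By It\^o's formula and \eqref{eq:mom}, $V(X^i_N)$ is a local martingale plus a drift with density at most $C_1V(X^i_N)$, where $C_1\ge0$ is independent of $N$. Set
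\[
\Sigma_i(t)=e^{-C_1t}V(X^i_N(t))/V(\xi^i).
\]
Stopped when the system leaves a ball, each $\Sigma_i$ is a nonnegative supermartingale. By the maximal inequality, the probability of leaving by time $T$ tends to zero as the radius grows. Thus there is no explosion.

The Wiener processes are independent and the $J^i$ have no common jumps, so the $\Sigma_i$ are an orthogonal family. If $\bar X_N^*>R$, then \eqref{eq:single} gives $\Sigma_i^*>e^{-C_1T}\big(R/(K_1\langle\xi^i\rangle)\big)^{1-\kappa}$ for all $i$. By \eqref{eq:v1} and independence of the $\xi^i$,
\[
\PP(\bar X_N^*>R)\le\Big(\E\big[1\wedge(C\langle\xi\rangle/R)^{1-\kappa}\big]\Big)^N
\le\Big(\E(C\langle\xi\rangle/R)^\theta\Big)^N\le(C\rho_N/R)^{\theta N}.\qedhere
\]
\end{proof}

\subsection{Well-posedness of the mean-field equation}\label{sec:wp2}

For a bounded Borel function $v:[0,T]\to\R^d$, let $X^i_v$ be the unique solution of the linear equation
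\[
dX^i_v(t)=\diag\big(X^i_v(t^-)-v(t)\big)\,dL^i(t),\qquad X^i_v(0)=\xi^i .
\]

\begin{lemma}\label{lem:short}
There is $K_2$, independent of $v$, such that if $h,\eta\in(0,1]$, $\rho>0$ and $|v|\le\rho$ on $[t,t+h]\subset[0,T]$, then
\[
\PP\Big(\sup_{t\le s\le t+h}|X_v(s)-X_v(t)|>\eta(\rho+|X_v(t)|)\,\Big|\,\mathcal F_t\Big)\le K_2h/\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $x=X_v(t)$ and $\tau=\inf\{s\ge t:|X_v(s)-x|>\eta(\rho+|x|)\}$. Let $L'$ be $L$ with its jumps of size greater than $1$ removed. The conditional probability that a jump is removed in $(t,t+h]$ is at most $Ch$. For $t<s\le\tau\wedge(t+h)$ we have $|X_v(s^-)-v(s)|\le2(\rho+|x|)$. By It\^o's isometry,
\[
\E\Big[\Big|\int_t^{\tau\wedge(t+h)}\diag(X_v(s^-)-v(s))\,dL'(s)\Big|^2\Big|\,\mathcal F_t\Big]\le Ch(\rho+|x|)^2 .
\]
If $\tau\le t+h$ and no jump is removed, the integral has modulus at least $\eta(\rho+|x|)$. Chebyshev's inequality completes the proof.
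\end{proof}

The next lemma is the main estimate of the paper. Its first step, conditioning on the large jumps, is a known device (see \cite{Fou,Cav}). Fix an even integer $p_0\ge2q/(q-1)$.

\begin{lemma}\label{lem:key}
For each $R>0$ there is $K_R>0$ with the following property. Let $v^*\le R$, $l\in\{1,\dots,d\}$, $\varepsilon>0$ and $h\in(0,1]$, and let $I\subset[0,T]$ be an interval of length at most $h$. Let $u$ be any real $(\mathcal F_t)$-predictable process with $|u|\le\one_I$, and define
\begin{equation}\label{eq:D}
dD^i(t)=(D^i(t^-)-u(t))\,dL^i_l(t),\quad D^i(0)=0,\qquad
\Delta^i=\sup_{t\le T}\Big(1\wedge\frac{\varepsilon|D^i(t)|}{1+|X^i_{v,l}(t)|}\Big).
\end{equation}
Then, for all $N\ge1$,
\[
\E\exp\Big(\sum_{i=1}^N\Delta^i\Big)\le\exp\big(K_RN\varepsilon h^{1/p_0}\big).
\]
\end{lemma}

\begin{proof}
Write $p=p_0$. Constants in this proof do not depend on $u,I,h,\varepsilon$, and they depend on $v$ only through $R$.

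\emph{Step 1: the small jumps.} Write $L^i_l=S^i+B^i$, where $B^i$ is the sum of the jumps of modulus greater than $1/2$. Enlarge $(\mathcal F_t)$ to $(\mathcal G_t)$ by revealing at time $0$ all points of the jump measures of $J^1,\dots,J^N$ in the set $\{(t,z):|\gamma(t)z_l|>1/2\}$. Restrictions of a Poisson measure to disjoint sets are independent. Hence $S^i$ has the same characteristics in both filtrations, and integrals of locally bounded $(\mathcal F_t)$-predictable processes against $S^i$ are unchanged.

Let $dH^i(t)=(H^i(t^-)-u(t))\,dS^i(t)$, $H^i(0)=0$. Since $S^i$ has bounded jumps, It\^o's formula and Young's inequality show that $(H^i)^p$ is a local martingale plus a drift with density at most
\[
C_2\big((H^i)^p+u^p\big)\le C_2(1+\one_I/h)\big(h+(H^i)^p\big).
\]
Therefore the processes
\[
\Sigma_i(t)=\Big(1+\frac{H^i(t)^p}{h}\Big)\exp\Big(-C_2\int_0^t\big(1+\one_I(s)/h\big)\,ds\Big)
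\]
are an orthogonal family for $(\mathcal G_t)$. The integral in the exponent is at most $T+1$, so
\begin{equation}\label{eq:H}
(H^i)^*\le Ch^{1/p}(\Sigma_i^*)^{1/p}.
\end{equation}

\emph{Step 2: a pathwise bound.} We drop $i$ and write $X,\xi,v$ for $X^i_{v,l},\xi^i_l,v_l$. Define
\[
dG(t)=G(t^-)\,dS(t),\quad G(0)=1,\qquad dY(t)=(Y(t^-)-v(t))\,dS(t),\quad Y(0)=0 .
\]
The jumps of $S$ lie in $[-1/2,1/2]$. Hence $G>0$, and both $G$ and $1/G$ solve linear equations with bounded jumps and bounded coefficients. It follows that $\Gamma=\sup_tG(t)/\inf_tG(t)\ge1$ and $Y^*$ have moments of all orders, bounded in terms of $R$. Both are functions of $S$ alone.

Let $\tau_1<\dots<\tau_n$ be the jump times of $B$ in $[0,T]$, let $z_1,\dots,z_n$ be the jumps, and let $n_I$ be the number of $\tau_j$ in $I$. Put $P_k=\prod_{j\le k}(1+z_j)$ and $\tau_{n+1}=\infty$. We have
\[
d(D-H)(t)=(D-H)(t^-)\,dL_l(t)+(H(t^-)-u(t))\,dB(t).
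\]
Thus $D=H$ before $\tau_1$, and for $t\in[\tau_k,\tau_{k+1})$, $k\ge1$,
\begin{equation}\label{eq:Dform}
D(t)=H(t)+\sum_{j\le k}z_j\big(H(\tau_j^-)-u(\tau_j)\big)\frac{G(t)}{G(\tau_j)}\prod_{j<j'\le k}(1+z_{j'}).
\end{equation}
On the same interval, $X(t)-Y(t)=(X(\tau_k)-Y(\tau_k))G(t)/G(\tau_k)$. This gives
\[
1+|X(\tau_k)|\le\Gamma(1+2Y^*)(1+|X(t)|).
\]
The value $X(\tau_k)$ is an affine function of $\xi$ with slope $G(\tau_k)P_k$. If $\kappa>0$, then $P_k\ne0$ a.s.\ by Assumption~\ref{as:J}, and so $X(\tau_k)=G(\tau_k)P_k(\xi-c_k)$, where $c_k$ is a function of $(S,B)$. If $\kappa=0$, put $c_k=0$. In both cases the inequality $1+|x|\ge|x|^\kappa$ yields
\begin{equation}\label{eq:Xlow}
\frac1{1+|X(t)|}\le\Gamma^2(1+2Y^*)\,|P_k|^{-\kappa}|\xi-c_k|^{-\kappa}.
\end{equation}

For $|z|>1/2$ put $y(z)=3|z||1+z|^{-\kappa}$. Each of $1$, $|z|$ and $|1+z|$ is at most $3|z|$. Hence $y(z)\ge1$ and
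\[
|z_j|\,|P_k|^{-\kappa}\prod_{j<j'\le k}|1+z_{j'}|\le\prod_{j'\le n}y(z_{j'}),\qquad j\le k\le n .
\]
Define
\[
A=\prod_{j\le n}4y(z_j),\qquad
\Xi=\frac{\Gamma^3(1+2Y^*)}{1+n}\Big(1+\sum_{k\le n}|\xi-c_k|^{-\kappa}\Big).
\]
We multiply the sum in \eqref{eq:Dform} by \eqref{eq:Xlow} and use $(1+n)^2\le4^n$ to obtain
\begin{equation}\label{eq:path}
\sup_{t\le T}\frac{|D(t)|}{1+|X(t)|}\le A\,\Xi\,(H^*+n_I).
\end{equation}
On the right-hand side only $H^*$ depends on $u$.

\emph{Step 3: averaging.} The exponential formula and the Mecke formula for Poisson measures give, by Assumption~\ref{as:J},
\begin{equation}\label{eq:A}
\begin{split}
\E A&=\exp\int_0^T\!\!\int_{|z|>1/2}(4y(z)-1)\,\nu_{l,t}(dz)\,dt\le C,\\
\E[An_I]&=\E A\int_I\int_{|z|>1/2}4y(z)\,\nu_{l,t}(dz)\,dt\le Ch .
\end{split}
\end{equation}
By Jensen's inequality,
\[
\Xi^q\le\frac{\Gamma^{3q}(1+2Y^*)^q}{1+n}\Big(1+\sum_{k\le n}|\xi-c_k|^{-q\kappa}\Big).
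\]
The variables $\xi,S,B$ are independent. Integrating first over $\xi$, by Assumption~\ref{as:J}, and then over $S$, we get
\begin{equation}\label{eq:Xi}
\E[\Xi^q\,|\,B]\le C .
\end{equation}
Young's inequality, \eqref{eq:H}, $\Sigma^*\ge1$ and the choice of $p$ give $\Xi H^*\le h^{1/p}(\Xi^q+C\sqrt{\Sigma^*})$. Restoring the index $i$, we deduce from \eqref{eq:path} that $\Delta^i\le U^i+V^i$, where
\[
U^i=1\wedge\Big(\varepsilon A^i\big(h^{1/p}(\Xi^i)^q+\Xi^in^i_I\big)\Big),\qquad
V^i=1\wedge\Big(C\varepsilon h^{1/p}A^i\sqrt{\Sigma_i^*}\Big).
\]
Note that $e^{2x}\le1+7x$ on $[0,1]$. The $U^i$ are i.i.d., with $\E U^i\le C\varepsilon h^{1/p}$ by \eqref{eq:A} and \eqref{eq:Xi}. Thus $\E\exp(2\sum_iU^i)\le(1+C\varepsilon h^{1/p})^N$. The $A^i$ are i.i.d.\ and $\mathcal G_0$-measurable, so \eqref{eq:v2} gives
\[
\E\exp\Big(2\sum_iV^i\Big)\le\E\prod_i\big(1+C\varepsilon h^{1/p}A^i\big)\le(1+C\varepsilon h^{1/p})^N .
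\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

As in \cite{CCTT,KST}, we construct the solution of \eqref{eq:mf} from a fixed point for the consensus path.

\begin{theorem}\label{thm:mf}
Equation \eqref{eq:mf} has a strong solution on $[0,T]$, which is unique among all c\`adl\`ag adapted processes. The function $\bar X$ is continuous, and $\inf_{t\le T}\E w(X(t))>0$.
\end{theorem}

\begin{proof}
Choose $R_0$ with $\PP(|\xi|\le R_0)\ge1/2$. Let $R>0$ and let $\Pi_R$ be the projection onto the closed ball of radius $R$. For continuous $v$ with $v^*\le R$ put
\[
\mathbb Tv(t)=\Pi_R\,\m(\law X_v(t)).
\]
This function is continuous, since $\varphi$ is bounded and continuous and $X_v$ a.s.\ does not jump at a given time. Apply Lemma~\ref{lem:short} with $\eta=1$ on $n$ consecutive intervals of length $T/n\le1\wedge(2K_2)^{-1}$. With probability at least $2^{-n-1}$ we get $X_v^*\le2^n(R+R_0)$. Hence $\E w(X_v(t))$ has a positive lower bound which depends on $R$ but not on $v$ or $t$.

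Suppose that two such functions $v,v'$ agree on $[0,t_0]$ and that $\varepsilon=\max_{[t_0,t_0+h]}|v'-v|>0$. On $[0,t_0+h]$ we have $X_{v',l}-X_{v,l}=\varepsilon D$, where $D$ solves \eqref{eq:D} with $u=\one_{(t_0,t_0+h]}(v'_l-v_l)/\varepsilon$. Lemma~\ref{lem:key} with $N=1$ and Jensen's inequality give $\E\Delta\le K_R\varepsilon h^{1/p_0}$. By Lemma~\ref{lem:w}(a) and the lower bound above,
\[
\max_{[0,t_0+h]}|\mathbb Tv'-\mathbb Tv|\le C_Rh^{1/p_0}\max_{[0,t_0+h]}|v'-v| .
\]
The value $\mathbb Tv(t)$ depends only on $v|_{[0,t]}$, and $\mathbb Tv(0)$ does not depend on $v$. Banach's theorem on successive intervals of a fixed small length now gives exactly one fixed point $v=v_R$.

Next we bound $v_R$ independently of $R$. Let $\eta=1/(2K_m)$ and $t_k=kh$, where now $h=T/n\le1$ satisfies $K_2h/\eta^2\le1/2$. Suppose that $\PP(|X_v(t_k)|\le R_k)\ge2^{-k-1}$ with $R_k$ independent of $R$. This holds for $k=0$. Put $\rho=1+\max_{[t_k,t_{k+1}]}|v|$. By Lemma~\ref{lem:short}, with probability at least $2^{-k-2}$ we have $|X_v|\le2R_k+\eta\rho$ on $[t_k,t_{k+1}]$. Lemma~\ref{lem:w}(b) then gives
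\[
\rho\le1+K_m\big(1+2R_k+\eta\rho+(k+2)^{1/\zeta}\big).
\]
Since $K_m\eta=1/2$, we get $\rho\le r_k$ for a number $r_k$ independent of $R$. The induction continues with $R_{k+1}=2R_k+r_k$. For $R>\max_kr_k$ the projection is inactive, so $X_{v_R}$ solves \eqref{eq:mf}.

Finally, any c\`adl\`ag solution has $X^*<\infty$ a.s. Hence $\inf_t\E w(X(t))>0$, and $\bar X$ is bounded and c\`adl\`ag. The equation shows that $X$ a.s.\ does not jump at a given time, so $\bar X$ is continuous. It is therefore the fixed point of $\mathbb T$ for all large $R$, which proves uniqueness.
\end{proof}

\section{Convergence results}\label{sec:conv}

Section~\ref{sec:c1} proves convergence to the mean-field equation without any moment of the initial law. Section~\ref{sec:c2} derives the mean-square and $L^p$ estimates. We write
\[
\delta_N(t)=\bar X_N(t)-\bar X(t),\qquad D^i_N(t)=X^i_N(t)-X^i(t),
\]
so that
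\begin{equation}\label{eq:err}
dD^i_N(t)=\diag\big(D^i_N(t^-)-\delta_N(t^-)\big)\,dL^i(t),\qquad D^i_N(0)=0 .
\end{equation}

\subsection{Convergence to the mean-field equation}\label{sec:c1}

We first estimate the sampling error of the independent processes $X^i$,
\[
s_N=\sup_{t\le T}\Big|\frac1N\sum_{i=1}^N\varphi(X^i(t))-\E\varphi(X(t))\Big| .
\]
Two standard results are used. Consider a class of measurable functions bounded by $1$, and the supremum over the class of the absolute difference between the mean of $N$ i.i.d.\ samples and its expectation. If the class can be covered by $n(r)$ brackets of $L^2$-width $r$ for each $r\in(0,1]$, this supremum has expectation at most $CN^{-1/2}\int_0^1\sqrt{1+\ln n(r)}\,dr$ \cite[Theorem 2.14.2]{VW}. It exceeds its expectation by $r$ with probability at most $e^{-Nr^2/2}$ \cite{McD}.

\begin{lemma}\label{lem:sample}
For all $N\ge1$ and $r>0$ we have $\PP(s_N>r)\le Ce^{-cNr^2}$.
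\end{lemma}

\begin{proof}
Lemmas~\ref{lem:w}(a) and~\ref{lem:short}, with $\rho=1+\bar X^*$ and $\eta=h^{1/4}$, give
\[
\E\sup_{t\le s\le t+h}|\varphi(X(s))-\varphi(X(t))|^2\le C(\eta^2+h/\eta^2)\le C\sqrt h .
\]
Fix a component $\varphi_j$ and consider the functions $\omega\mapsto\varphi_j(\omega(t))$, $t\le T$, on the space of c\`adl\`ag paths. Their infimum and supremum over a time interval of length $h$ form a bracket of width at most $Ch^{1/4}$. Thus $n(r)\le Cr^{-4}$. After rescaling, the two results above give $\PP(s_N>CN^{-1/2}+r)\le Ce^{-cNr^2}$. The claim follows by adjusting the constants.
\end{proof}

The particles need not have a mean, so we measure their error by
\[
e_N=\frac1N\sum_{i=1}^N\sup_{t\le T}\Big(1\wedge\frac{|D^i_N(t)|}{1+|X^i(t)|}\Big).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:J} hold. There are $C,c>0$ such that
\begin{equation}\label{eq:main}
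\PP\big(\delta_N^*\vee e_N>r\big)\le Ce^{-cNr^2}\qquad\text{for all }N\ge1,\ r\in(0,1].
\end{equation}
In particular, for each $i$ the sequence $\sqrt N\sup_{t\le T}|X^i_N(t)-X^i(t)|$ is bounded in probability.
\end{theorem}

\begin{proof}
Put $R=1+\bar X^*$, $z_0=1\wedge\inf_t\E w(X(t))$ and $\Lambda=2R/z_0$. Write
\[
\frac1N\sum_i\varphi(X^i_N(t))-\E\varphi(X(t))=E(t)=(E_0(t),E_1(t))\in\R\times\R^d .
\]
Then $\delta_N(t)=(E_1(t)-\bar X(t)E_0(t))/(\E w(X(t))+E_0(t))$, and so
\begin{equation}\label{eq:ratio}
|\delta_N(t)|\le\Lambda|E(t)|\qquad\text{whenever }|E(t)|\le z_0/2 .
\end{equation}
Fix $h=T/n\le1$, independent of $N$ and $r$, such that
\begin{equation}\label{eq:h}
16\,d\,\Lambda K_\varphi K_Rh^{1/p_0}\le1 .
\end{equation}
For $k=1,\dots,n$ let $I_k=((k-1)h,kh]$ and $\varepsilon_k=2^{k-n}r$. Define a nondecreasing barrier by $\varepsilon(0)=\varepsilon_1$ and $\varepsilon(t)=\varepsilon_k$ on $I_k$. Put
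\[
\tau=\inf\{t\le T:|\delta_N(t)|>\varepsilon(t)\},\qquad
u^k(t)=\one_{I_k}(t)\one_{\{t\le\tau\}}\,\delta_N(t^-)/\varepsilon_k ,
\]
with $\inf\emptyset=\infty$. Each $u^k$ is predictable and $|u^k|\le\one_{I_k}$. Let $D^{i,k}_l$ and $\Delta^{i,k}_l$ be given by \eqref{eq:D} with $u=u^k_l$, $\varepsilon=\varepsilon_k$ and $v=\bar X$. By linearity of \eqref{eq:err},
\begin{equation}\label{eq:sum}
D^i_{N,l}(t)=\sum_{j\le k}\varepsilon_jD^{i,j}_l(t)\qquad\text{for }t\le\tau\wedge kh .
\end{equation}

Let $\Omega_N$ be the event on which
\[
s_N\le\frac{\varepsilon_1}{4\Lambda}\qquad\text{and}\qquad
\frac1N\sum_i\Delta^{i,k}_l\le2K_R\varepsilon_kh^{1/p_0}\quad\text{for all }k,l .
\]
By Lemma~\ref{lem:sample}, Lemma~\ref{lem:key} and Markov's inequality,
\[
\PP(\Omega_N^c)\le Ce^{-cNr^2}+nd\exp\big(-K_RN\varepsilon_1h^{1/p_0}\big)\le Ce^{-cNr^2},
\]
where we used $r\ge r^2$. On $\Omega_N$, relations \eqref{eq:sum}, \eqref{eq:h} and $\sum_{j\le k}\varepsilon_j\le2\varepsilon_k$ give
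\begin{equation}\label{eq:boot}
\frac1N\sum_i\sup_{t\le\tau\wedge kh}\Big(1\wedge\frac{|D^i_N(t)|}{1+|X^i(t)|}\Big)
\le\sum_{l=1}^d\sum_{j\le k}\frac1N\sum_i\Delta^{i,j}_l\le\frac{\varepsilon_k}{4\Lambda K_\varphi}.
\end{equation}
Suppose that $\Omega_N$ occurs and $\tau\le T$, and take $k$ with $\varepsilon(\tau)=\varepsilon_k$. Lemma~\ref{lem:w}(a) and \eqref{eq:boot} give
\[
|E(\tau)|\le s_N+\frac{\varepsilon_k}{4\Lambda}\le\frac{\varepsilon_k}{2\Lambda}\le\frac{z_0}2 .
\]
Hence $|\delta_N(\tau)|\le\varepsilon_k/2$ by \eqref{eq:ratio}. But $\delta_N$ is right-continuous and the barrier is nondecreasing, so $|\delta_N(\tau)|\ge\varepsilon_k$. This contradiction shows that $\tau=\infty$ on $\Omega_N$. On that event $\delta_N^*\le r$, and \eqref{eq:boot} with $k=n$ gives $e_N\le r$. This proves \eqref{eq:main}.

Since $e_N\le1$, integrating \eqref{eq:main} gives $\E e_N\le CN^{-1/2}$. By exchangeability, each summand in $e_N$ has expectation $\E e_N$. The last assertion follows because $(X^i)^*$ is a.s.\ finite and does not depend on $N$.
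\end{proof}

\begin{remark}
If $\mu_0$ is not a Dirac measure, then $\sqrt N\delta_N(0)$ converges to a nonzero Gaussian vector by the central limit theorem. The scale $N^{-1/2}$ in \eqref{eq:main} is therefore optimal. The Borel--Cantelli lemma also gives $\delta_N^*=O(\sqrt{\ln N/N})$ almost surely.
\end{remark}

\subsection{Mean-square convergence}\label{sec:c2}

The case $p=2$, $\theta=1$, $\kappa=0$ of the next theorem contains the mean-field limit theorem of \cite{KST} and supplies its exact rate.

\begin{theorem}\label{thm:ms}
Let Assumptions~\ref{as:f} and~\ref{as:J} hold, and let $\E|\xi|^\theta<\infty$ for some $\theta\in(0,1-\kappa]$. Let $p>0$ and $N\ge2p/\theta$.
\begin{itemize}
\item[(i)] We have $\E\sup_{t\le T}|\bar X_N(t)-\bar X(t)|^p\le CN^{-p/2}$.
\item[(ii)] If $\int_{|z|>1}|z|^p\nu(dz)<\infty$, then
\begin{equation}\label{eq:lp}
\max_{i\le N}\E\sup_{t\le T}|X^i_N(t)-X^i(t)|^p\le CN^{-p/2}.
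\end{equation}
\item[(iii)] If $\int_{|z|>1}|z|^p\nu(dz)=\infty$, $\inf_t|\gamma(t)|>0$ and no marginal of $\mu_0$ is a Dirac measure, then the left-hand side of \eqref{eq:lp} is infinite.
\item[(iv)] If $p=2$, $\int_{|z|>1}|z|^2\nu(dz)<\infty$, $\inf_t|\sigma(t)|>0$ and $\mu_0$ is not a Dirac measure, then
\[
\frac{ct}N\le\E|X^i_N(t)-X^i(t)|^2\le\frac CN,\qquad t\in[0,T],\ i\le N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:tail} there is $C_3\ge1+\bar X^*$ such that $\PP(\delta_N^*>r)\le(C_3\rho_N/r)^{\theta N}$ for $r\ge R_N:=2C_3\rho_N$. We split the integral $\int_0^\infty pr^{p-1}\PP(\delta_N^*>r)\,dr$ at $1$ and $R_N$, and use \eqref{eq:main} on the first two pieces. This gives
\[
\E(\delta_N^*)^p\le CN^{-p/2}+CR_N^pe^{-cN}+\frac{p}{\theta N-p}R_N^p\,2^{-\theta N}\le CN^{-p/2}.
\]

(ii) We use the Novikov and Bichteler--Jacod inequalities \cite[Theorem 3.2]{MR}. If $M$ is the integral of a predictable $g$ against a compensated Poisson measure with intensity $\lambda$, then
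\begin{align*}
\E(M^*)^p&\le C\,\E\Big(\int|g|^b\,d\lambda\Big)^{p/b},&&b\in[1,2],\ 0<p\le b,\\
\E(M^*)^p&\le C\,\E\Big(\int|g|^2\,d\lambda\Big)^{p/2}+C\,\E\int|g|^p\,d\lambda,&&p\ge2 .
\end{align*}
They imply that, for adapted left-continuous $u$ with right limits and $h\le1$,
\begin{equation}\label{eq:bdg}
\E\sup_{t\le s\le t+h}\Big|\int_t^su\,dL_l\Big|^p\le C(h+h^{p/2})\,\E\sup_{t<s\le t+h}|u(s)|^p .
\end{equation}
Indeed, the drift is estimated directly and the Wiener part by the Burkholder--Davis--Gundy inequality. For the small jumps take $b=2$ if $p\le2$. For the large jumps use subadditivity of $x^p$ if $p\le1$, and compensate them and take $b=p$ if $1<p\le2$. If $p>2$, compensate all jumps and use the second inequality.

Stop $D^i_{N,l}$ when its modulus first exceeds a given level, and let $x_k$ be the $p$-th moment of the supremum of its modulus on $[0,kh]$. By \eqref{eq:err}, \eqref{eq:bdg} and (i), each $x_k$ is finite, and
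\[
x_{k+1}\le Cx_k+C(h+h^{p/2})\big(x_{k+1}+\E(\delta_N^*)^p\big),\qquad x_0=0 .
\]
Choose $h=T/n$ small enough to absorb $x_{k+1}$, and iterate. This gives $x_n\le C\E(\delta_N^*)^p$, uniformly in the level. Fatou's lemma and (i) prove \eqref{eq:lp}.

(iii) There is $l$ such that $\int_{|z|>1/2}|z|^p\nu_{l,t}(dz)=\infty$ for every $t$. Let $\tau>0$ be the time of the first jump of $L^i_l$ of modulus greater than $1/2$. The jump of $D^i_{N,l}$ at $\tau$ has modulus at most $2(D^i_N)^*$. The compensation formula therefore gives
\[
2^p\,\E\big((D^i_N)^*\big)^p\ge\E\int_0^{T\wedge\tau}\!\!\int_{|z|>1/2}|D^i_{N,l}(t)-\delta_{N,l}(t)|^p|z|^p\,\nu_{l,t}(dz)\,dt .
\]
Since $\xi_l$ is not constant and $w>0$, we have $\PP(\xi_l>\bar X_l(0))>0$. With positive probability all the $\xi^j_l$ exceed $\bar X_l(0)$, and then $\delta_{N,l}(0)>0=D^i_{N,l}(0)$. By right-continuity the integral is infinite on this event.

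(iv) Only the lower bound remains. Put $y(t)=\E|D^i_N(t)|^2$, which does not depend on $i$. The process $L_l$ is the sum of $\int b_l\,dt$ and a martingale with predictable quadratic variation $\int a_l\,dt$. Here $b_l,a_l$ are bounded and $a_l\ge2\inf\sigma^2>0$. By (i) and (ii) we may take expectations in It\^o's formula. Together with Young's inequality this gives, for a.e.\ $t$,
\begin{equation}\label{eq:y}
y'=\sum_l\E\big[2b_lD^i_{N,l}(D^i_{N,l}-\delta_{N,l})+a_l(D^i_{N,l}-\delta_{N,l})^2\big]\ge c\,\E|\delta_N|^2-Cy .
\end{equation}
The functions $\psi_t(x)=(x-\bar X(t))w(x)$ are bounded and Lipschitz, uniformly in $t$. They satisfy $\E\psi_t(X(t))=0$ and $\sum_j\psi_t(X^j_N(t))=\delta_N(t)\sum_jw(X^j_N(t))$. With $V(t)=\E|\psi_t(X(t))|^2$ we obtain
\[
\frac{V(t)}N=\E\Big|\frac1N\sum_j\psi_t(X^j(t))\Big|^2\le C\,\E|\delta_N(t)|^2+Cy(t).
\]
Thus \eqref{eq:y} gives $y'\ge cV/N-Cy$, and hence $y(t)\ge cN^{-1}\int_0^tV(s)\,ds$. The function $V$ is continuous and nonnegative with $V(0)>0$. The integral is therefore at least $ct$ on $[0,T]$.
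\end{proof}

\section{Examples}\label{sec:ex}

We first apply the results to stable jumps and then show that the order $1-\kappa$ in Assumption~\ref{as:J} cannot be lowered.

\subsection{Stable jumps}

Let $J$ be stable with index $a\in(0,2)$, for instance rotationally invariant or with independent components. Then $\nu_{l,t}(dz)\le C|z|^{-1-a}dz$. If $a>1$, Assumption~\ref{as:J} holds with $\kappa=0$ for every $\mu_0$. If $a\le1$ and the marginals of $\mu_0$ have bounded densities, it holds with any $\kappa\in(1-a,1)$ and $q\in(1,1/\kappa)$.

For example, take the Rastrigin function with uniform initialization on a box, as in \cite{KST}, and use Cauchy jumps. The noise has no mean. Nevertheless the consensus point converges at the rate $N^{-1/2}$ in every $L^p$, and the particles converge at that rate in $L^p$ for every $p<1$.

\subsection{A sharp threshold for the mean-field limit}

Let $d=1$, $f(x)=1+x^2$, $\alpha=\gamma=1$ and $\beta=\sigma=0$. Fix $a,k\in(0,1)$. Let $\mu_0$ have density $\frac k2|x|^{k-1}$ on $[-1,1]$. Let $J$ be a compound Poisson process of rate $1$ with jumps $-1-y$, where $\PP(y>r)=r^{-a}$ for $r\ge1$. Writing $m=\bar X_N$, a jump sends a particle from $x$ to $m-y(x-m)$.

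The failure below is a Peano phenomenon of the kind studied in \cite{BB}: a vanishing random perturbation is amplified by a non-Lipschitz drift. Here the perturbation is the initial sampling error, and the drift is produced by the jumps.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] If $a+k>1$, then Assumptions~\ref{as:f} and~\ref{as:J} hold, and hence so does \eqref{eq:main}.
\item[(ii)] If $a+k<1$, then for every $T>0$ there is $t\in(0,T]$ such that $\frac1N\sum_i\delta_{X^i_N(t)}$ does not converge weakly, in probability, to any deterministic probability measure. In particular, $X^1_N(t)-X^1(t)$ does not tend to zero in probability for any strong solution of \eqref{eq:mf}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\kappa\in(1-a,k)$ and $q>1$ with $q\kappa<k$. The first condition in Assumption~\ref{as:J} follows from $\mu_0([x-r,x+r])\le r^k$. The second reads $\E[(1+y)y^{-\kappa}]<\infty$, which holds since $1-\kappa<a$.

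(ii) Put $\chi=a+k<1$. Choose $a'\in(0,a)$ and $k'\in(0,k)$ such that $\chi'=a'+k'$ satisfies
\begin{equation}\label{eq:chi}
\chi'+(1-\chi)/2>\chi .
\end{equation}
Let $g(x)=xe^{-x^2}$, so that $|g|\le1/2$ and $|g'|\le1$. Put
\[
F(t)=\frac1N\sum_ig(X^i_N(t)),\qquad Z(t)=\frac1N\sum_ie^{-X^i_N(t)^2}\le1 .
\]
Then $m=F/Z$.

\emph{Step 1: the mean effect of a jump.} Let $\Psi(x)=\E g(-yx)$ and $s(x)=\sgn(x)|x|^a$. The function $\Psi$ is odd and bounded. A change of variables gives
\[
\Psi(x)=-c_0s(x)+a\int_0^1g(rx)r^{-1-a}dr,\qquad c_0=a\int_0^\infty g(r)r^{-1-a}dr\in(0,\infty).
\]
The integral term is odd and Lipschitz in $x$. By symmetry of $\xi$ and monotonicity of $s$, for $x\in[0,1]$ we have
\[
\E s(x-\xi)=\tfrac12\E[s(\xi+x)-s(\xi-x)]\ge\tfrac12x^a\,\PP(|\xi|\le x)=\tfrac12x^\chi .
\]
Therefore
\begin{equation}\label{eq:Phi}
\Phi(x):=\E\Psi(\xi-x)\ge\tfrac{c_0}2x^\chi-Cx,\qquad x\in[0,1].
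\end{equation}
Since $|g(x)|+|xg'(x)|\le C|x|^{a'}$ and $\E y^{a'}<\infty$, we also have $|\Psi(x)|+|x\Psi'(x)|\le C|x|^{a'}$ for $x\ne0$. We use the bound on $\Psi$ when $|b|\ge|x|/2$, and the bound on $\Psi'$ otherwise, to get
\begin{equation}\label{eq:osc}
|\Psi(x+b)-\Psi(x)|\le C|b|^{\chi'}|x|^{-k'},\qquad x\ne0,\ b\in\R .
\end{equation}

\emph{Step 2: the drift of $F$.} Compensating the jumps, we write $F(t)=F(0)+M(t)+\int_0^tA(r)\,dr$. Here $M$ is a martingale with $\E M(t)^2\le t/N$, and $|A|\le1$. Since $|g'|\le1$ and $|F|\le|m|$,
\[
A(t)\ge\frac1N\sum_i\Psi(X^i_N(t)-m(t))-2|m(t)| .
\]
Let $n_i(t)$ be the number of jumps of $J^i$ up to time $t$, and let $P_i(t)$ be the product of the corresponding factors $-y$. Then
\begin{equation}\label{eq:drift}
A\ge\Phi(m)+E_1+E_2+E_3-2|m|,
\end{equation}
where
\begin{gather*}
E_1=\frac1N\sum_i\Psi(\xi^i-m)-\Phi(m),\qquad
E_2=\frac1N\sum_i\big[\Psi(P_i\xi^i)-\Psi(\xi^i)\big],\\
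E_3=\frac1N\sum_{i:\,n_i\ge1}\big[\Psi(X^i_N-m)-\Psi(P_i\xi^i)+\Psi(\xi^i)-\Psi(\xi^i-m)\big].
\end{gather*}
If $|m|\le1$, then $|E_1|\le\bar E_1:=\sup_{|x|\le1}|\frac1N\sum_i\Psi(\xi^i-x)-\Phi(x)|$. The function $\Psi$ has bounded variation on $[-2,2]$. Integration by parts and the Dvoretzky--Kiefer--Wolfowitz inequality thus give $\E\bar E_1\le CN^{-1/2}$. The summands of $E_2(t)$ are i.i.d., bounded and, by symmetry, centred. Hence $\E|E_2(t)|\le CN^{-1/2}$.

Suppose that $|m|\le r$ on $[0,t]$. At a jump time $\tau\le t$ of the $i$-th particle, $X^i_N/P_i$ changes by $(1+y)m(\tau^-)/P_i(\tau)$, which has modulus at most $2r$. So if $n_i(t)\ge1$, then $X^i_N(t)-m(t)=P_i(t)(\xi^i+b)$ with $|b|\le3n_i(t)r$. By \eqref{eq:osc},
\begin{equation}\label{eq:E3}
|E_3(t)|\le CQ(t)\sup_{[0,t]}|m|^{\chi'},\qquad Q(t)=\frac1N\sum_in_i(t)|P_i(t)|^{a'}|\xi^i|^{-k'} .
\end{equation}
The process $Q$ is nondecreasing, and $\E Q(t)\le Ct$ for $t\le1$. Summing over the intervals $[2^{-j-1}t_0,2^{-j}t_0]$ gives $\E\sup_{0<t\le t_0}Q(t)/\sqrt t\le C\sqrt{t_0}$ for $t_0\le1$.

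\emph{Step 3: a good event.} Let $\Omega_N$ be the event on which
\begin{itemize}
\item[(a)] $F(0)\ge4N^{-1/2}$;
\item[(b)] $\sup_{t\le t_0}|M(t)|+t_0\bar E_1+\int_0^{t_0}|E_2(t)|\,dt\le N^{-1/2}$;
\item[(c)] $Q(t)\le\sqrt t$ for all $t\le t_0$;
\item[(d)] at most half of the particles jump in $[0,t_0]$.
\end{itemize}
By the central limit theorem, the probability of (a) has a positive limit. By Doob's and Markov's inequalities, each of (b)--(d) fails with probability at most $C\sqrt{t_0}$. We can therefore fix $t_0\in(0,T\wedge1]$ with $\liminf_N\PP(\Omega_N)>0$. Condition (d) implies $Z\ge1/(2e)>1/6$ on $[0,t_0]$.

\emph{Step 4: escape from zero.} We show that $\sup_{t\le t_0}|F(t)|>r_0$ on $\Omega_N$, where $r_0\in(0,1/6]$ is small and independent of $N$. Suppose the contrary. Then $|m|\le1$ on $[0,t_0]$, and the absolutely continuous function
\[
H(t)=F(t)-M(t)-\int_0^t(E_1+E_2)(r)\,dr
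\]
satisfies $|H-F|\le N^{-1/2}$ there. Put $\lambda=(1-\chi)c_0/8$. Let $[0,t_1]$ be the largest subinterval of $[0,t_0]$, starting at $0$, on which
\begin{equation}\label{eq:cond}
H(t)\ge\tfrac12\max_{[0,t]}H,\qquad H(t)^{1-\chi}\ge\lambda t .
\end{equation}
On this interval $H\ge2N^{-1/2}$, so $H/2\le F\le3H/2$. Consequently
\[
H(t)\le2r_0,\qquad m(t)\ge H(t)/2,\qquad\sup_{[0,t]}|m|\le18H(t).
\]
Inserting these bounds, (c) and \eqref{eq:cond} into \eqref{eq:Phi}, \eqref{eq:drift} and \eqref{eq:E3}, we find that a.e.\ on $[0,t_1]$
\[
H'\ge\tfrac{c_0}4H^\chi-CH-CH^{\chi'+(1-\chi)/2}\ge\tfrac{c_0}8H^\chi .
\]
The last inequality holds for small $r_0$ by \eqref{eq:chi}. Thus $H$ is increasing on $[0,t_1]$, and $H(t)^{1-\chi}\ge H(0)^{1-\chi}+\lambda t$. Both inequalities in \eqref{eq:cond} are then strict at $t_1$, which forces $t_1=t_0$. It follows that $(2r_0)^{1-\chi}\ge\lambda t_0$, and this is false for small $r_0$. We have proved that
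\begin{equation}\label{eq:escape}
\liminf_{N\to\infty}\PP\Big(\sup_{t\le t_0}|F(t)|>r_0\Big)>0 .
\end{equation}

\emph{Step 5: conclusion.} The function $F-M$ is $1$-Lipschitz, and $\sup_{t\le t_0}|M(t)|\to0$ in probability. If $F(t)\to0$ in probability for every $t\in(0,t_0]$, a finite grid of times would give $\sup_{t\le t_0}|F(t)|\to0$ in probability, contrary to \eqref{eq:escape}. So there is $t\in(0,t_0]$ at which $F(t)$ does not tend to zero. The law of $F(t)$ is symmetric, because $\mu_0$ and the dynamics are invariant under $x\mapsto-x$. Hence $F(t)$ has no deterministic limit in probability. Since $g$ is bounded and continuous, neither has the empirical measure.

Finally, if $X^1_N(t)-X^1(t)\to0$ in probability, exchangeability and the law of large numbers would give $F(t)\to\E g(X(t))$ in probability, which is impossible.
\end{proof}

\begin{remark}
Let $\kappa\in[0,1)$ and $0<b<1-\kappa$. Choose $k>\kappa$ and $a>b$ with $a+k<1$. The example then satisfies the condition on $\mu_0$ in Assumption~\ref{as:J}. Its jumps stay away from $-1$ and have a moment of order $b$. Thus, for every $\kappa$, no smaller order can replace $1-\kappa$. In particular, order one is the smallest that guarantees a mean-field limit for all initial laws.
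\end{remark}

\section{Concluding remarks}

Heavy-tailed jumps do not slow down the mean-field convergence of component-wise CBO, provided the initial law is sufficiently spread out. If it is too concentrated for the given tail, the initial sampling error can grow to order one in an arbitrarily short time.

Several questions remain open here. Our constants depend on $T$, $d$ and $\alpha$, and we have not optimized this dependence. Theorem~\ref{thm:sharp} does not cover the critical line $a+k=1$. Lemma~\ref{lem:key} uses the linearity of the component-wise model in continuous time, so isotropic heavy-tailed noise and the Euler scheme require further arguments.

\end{document}
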